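\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\cE}{\mathcal E}

\title[Lower tail of the rightmost eigenvalue]{Exact distribution and lower tail of the rightmost eigenvalue of the truncated circular unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R_n$ be the largest real part of an eigenvalue of the $n\times n$ corner of a Haar unitary matrix of size $m=n+q$. For all $n,q\ge1$ and $-1<a<1$, we express $\PP(R_n\le a)$ exactly as a multiplicative average in a one-dimensional Meixner--Pollaczek ensemble. When $q/n\to c\in(0,\infty)$, we deduce the lower-tail rate function, up to quadratures, and the limiting spectrum conditioned on $R_n\le a$. This spectrum collapses onto the line $\Re z=a$ exactly when $a\le-\sqrt{1+2c}/(1+c)$. For every sequence $q=q(n)$ and all thresholds $a_n<1$ with $a_n\sim\sqrt{n/m}$, we prove that $\log\PP(R_n\le a_n)$ is asymptotic to an angular average of the corresponding explicit quantity for the spectral radius. This connects the Gumbel and Weibull laws to the large deviations. The last result holds for all determinantal Coulomb gases with radial subharmonic potentials that satisfy a regularity condition at the edge.
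\end{abstract}
\maketitle

\textbf{Keywords}: Truncated unitary matrices; rightmost eigenvalue; large deviations; hole probabilities; Meixner--Pollaczek ensemble.

\textbf{Mathematics Subject Classification (2020):} 60B20, 60F10, 31A15, 42C05.

\section{Introduction}

Corners of Haar unitary matrices are a basic model for open chaotic systems. \.Zyczkowski and Sommers \cite{ZS} found their eigenvalue density, and Petz and R\'effy \cite{PR} proved a large deviation principle for their empirical spectral measure. The limit laws of the spectral radius are due to Jiang and Qi \cite{JQ}, Gui and Qi \cite{GQ}, and Miao and Qi \cite{MQ}.

Take a Haar unitary matrix of size $m$, delete its last $q\ge1$ rows and columns, and put $n=m-q$. The eigenvalues $Z_1,\dots,Z_n$ of the remaining block lie in the unit disk $\DD$ and have density proportional to
\begin{equation}\label{den}
\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^n(1-|z_j|^2)^{q-1}.
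\end{equation}
Set
\[
R_n=\max_{1\le j\le n}\Re Z_j,\qquad r_n=\sqrt{n/m},\qquad s_n=mn/q .
\]
The spectrum asymptotically occupies the disk of radius $r_n$. Ma and Meng \cite{MM} recently showed that $R_n$ has Gumbel fluctuations when $q\to\infty$ and Weibull fluctuations when $q$ is fixed. In that window the half-plane $\Re z>a$ contains $O(1)$ eigenvalues, and $-\log\PP(R_n\le a)$ is asymptotic to their expected number. Upper tails in related models are treated in \cite{BLO,MM2}.

Below the fluctuation window this approximation eventually fails. The lower tail includes the stability probability $\PP(R_n\le0)$, and it is a collective effect. For the spectral radius the lower tail can be computed from Kostlan's independence theorem \cite{Kostlan}; see \cite{CMV,LGMS}. For holes inside the spectrum one can use balayage \cite{Charlier}. A half-plane breaks the radial symmetry and also crosses the edge, so it leads to a free boundary problem. For the Ginibre ensemble this problem was studied by Armstrong, Serfaty and Zeitouni \cite{ASZ}. It was solved only very recently in \cite{Half}, and for elliptic Ginibre ensembles in \cite{Index,Strip}. These solutions concern quadratic potentials. We know of no corresponding result for \eqref{den}.

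In this paper we find the law of $R_n$ exactly and determine its lower tail to leading logarithmic order. The starting point is that a Euclidean chord of $\DD$ lies at constant hyperbolic distance from the geodesic with the same endpoints. It is therefore invariant under a one-parameter group of automorphisms of $\DD$. The group depends on the chord. For $a=\sin\sigma$ with $|\sigma|<\pi/2$, it acts by translation of $t$ in the coordinates
\begin{equation}\label{zw}
z(w)=a+\cos\sigma\,\tan\frac{w-\sigma}2,\qquad w=\theta+it .
\end{equation}
This map sends the strip $|\theta|<\pi/2$ conformally onto $\DD$. Writing $\theta(z)$ for the first coordinate of $z\in\DD$, we have $\Re z\le a$ if and only if $\theta(z)\le\sigma$. Define
\[
N_\sigma(x)=\int_{-\pi/2}^{\sigma}e^{2x\theta}\cos^{q-1}\theta\,d\theta,\qquad N(x)=N_{\pi/2}(x).
\]

\begin{thm}\label{exact}
Let $n,q\ge1$ and $a=\sin\sigma\in(-1,1)$. Let $(x_1,\dots,x_n)\in\RR^n$ be the Meixner--Pollaczek ensemble, with density proportional to
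\begin{equation}\label{MP}
\prod_{j<k}(x_j-x_k)^2\prod_{j=1}^ne^{-2\sigma x_j}\Bigl|\Gamma\Bigl(\frac{q+1}2+ix_j\Bigr)\Bigr|^2 .
\end{equation}
Given these points, let $\Theta_1,\dots,\Theta_n$ be independent, with densities $e^{2x_j\theta}\cos^{q-1}\theta/N(x_j)$ on $(-\pi/2,\pi/2)$. Then the point sets $\{\theta(Z_j)\}$ and $\{\Theta_j\}$ have the same law. In particular,
\begin{equation}\label{exactformula}
\PP(R_n\le a)=\EE\prod_{j=1}^n\frac{N_\sigma(x_j)}{N(x_j)} .
\end{equation}
\end{thm}

Thus $\PP(R_n\le a)$ is a ratio of two Hankel determinants. When $q\asymp n$, this turns the planar free boundary problem into a problem on the line with a convex potential. Put $H(u)=u\arctan u-\frac12\log(1+u^2)$ and
\[
W(u)=\begin{cases}H(u)+\sigma u,&u\le\tan\sigma,\\ 2H(u)-\log\cos\sigma,&u\ge\tan\sigma.\end{cases}
\]
Then $W'(u)=\arctan u+\max\{\arctan u,\sigma\}$. For $c>0$, let $A<B$ be the solution of
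\begin{equation}\label{ends}
\int_A^B\frac{W'(u)\,du}{\sqrt{(u-A)(B-u)}}=0,\qquad
\int_A^B\frac{uW'(u)\,du}{\sqrt{(u-A)(B-u)}}=\frac{2\pi}c .
\end{equation}
It exists and is unique by Lemma~\ref{oned}. For $A\le u\le B$ define
\begin{equation}\label{T}
T(u)=\frac1\pi\int_A^BW''(v)\log\frac{\bigl(\sqrt{(u-A)(B-v)}+\sqrt{(v-A)(B-u)}\bigr)^2}{(B-A)|u-v|}\,dv .
\end{equation}
Finally, let $\nu$ be the image of the measure $\frac c{4\pi}\,du\,dt$ on
\[
\Omega=\{(u,t):A\le u\le B,\ |t|\le T(u)\}
\]
under $z\circ\omega$, where $\omega(u,t)=\min\{\arctan u,\sigma\}+it$.

\begin{thm}\label{large}
Suppose that $q/n\to c\in(0,\infty)$. Put $r=(1+c)^{-1/2}$ and $a_c=-\sqrt{1+2c}/(1+c)$, and fix $a\in(-1,r)$.
\begin{enumerate}
\item[(i)] We have $-n^{-2}\log\PP(R_n\le a)\to I_c(a)>0$, where
\begin{align*}
I_c(a)={}&\frac c{2\pi}\int_A^BW(u)\Bigl(\frac1{\sqrt{(u-A)(B-u)}}+\frac c2T(u)\Bigr)du\\
&-\log\frac{B-A}4-\frac{1+c}2\log(1-a^2)-C_c
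\end{align*}
and $C_c=\frac{3+c}2-\frac{(1+c)^2}2\log(1+c)+\bigl(1+c+\frac{c^2}2\bigr)\log c$.

\item[(ii)] Conditionally on $R_n\le a$, the measure $\frac1n\sum_j\delta_{Z_j}$ converges weakly in probability to $\nu$.

\item[(iii)] If $a>a_c$, then $A<\tan\sigma<B$. The measure $\nu$ has density $\frac c\pi(1-|z|^2)^{-2}$ on the region
\[
\{z(\theta+it):\arctan A<\theta<\sigma,\ |t|<T(\tan\theta)\},
\]
and its remaining mass fills a segment of $\Re z=a$ that extends beyond this region at both ends. If $a\le a_c$, then $\nu$ is carried by the line $\Re z=a$, and $I_c(a)$ equals
\begin{align*}
I_c^*(a)={}&-\tfrac{1+2c}2\log(1-a^2)+(1+2c+2c^2)\log2+\bigl(c+\tfrac32c^2\bigr)\log c\\
&+\tfrac12(1+c)^2\log(1+c)-\tfrac12(1+2c)^2\log(1+2c)+\tfrac c2 .
\end{align*}

\item[(iv)] As $a\downarrow a_c$, we have $I_c^*(a)-I_c(a)\asymp(a-a_c)^{7/2}$. As $a\uparrow r$,
\begin{equation}\label{nearedge}
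I_c(a)\sim\frac{64\sqrt2}{105\pi}\,\frac{(1+c)^{15/4}}{c^2}\,(r-a)^{7/2}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{rmk}\label{extreme}
The two extreme truncation regimes reduce to known problems. If $q\ll n$ and $\psi\in(0,\pi)$ is fixed, then
\[
\frac1{n^2}\log\PP(R_n\le\cos\psi)\longrightarrow\log\frac{\pi\sin\psi}{(\pi+\psi)\sin\frac{\pi\psi}{\pi+\psi}} .
\]
If $q\gg n$ and $y<1$ is fixed, then $-n^{-2}\log\PP(R_n\le yr_n)$ tends to the Ginibre rate found in \cite{Half}. Note also that $a_c/r\to-\sqrt2$ as $c\to\infty$, which is the collapse threshold of \cite{ASZ}.
\end{rmk}

It remains to treat the thresholds between the fluctuation window and the large deviations. Here one formula covers every truncation regime, and it is not special to \eqref{den}. Consider $n$ points, again denoted by $Z_j$, with density proportional to
\begin{equation}\label{gas}
\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^ne^{-V_n(\log|z_j|)}\mathbf 1_{\{\log|z_j|<b_n\}},\qquad b_n\in(-\infty,\infty].
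\end{equation}
We assume that \eqref{gas} is integrable and that $V_n$ is $C^2$, nondecreasing and convex on $(-\infty,b_n)$, so that the potential is subharmonic. For $0\le k<n$, let $\xi_k$ have density proportional to $\rho^{2k+1}e^{-V_n(\log\rho)}$ on $(0,e^{b_n})$. Kostlan's argument gives $\PP(\max_j|Z_j|\le\rho)=\prod_{k<n}\PP(\xi_k\le\rho)$.

\begin{thm}\label{moderate}
For the ensemble \eqref{gas}, let $0<a_n<e^{b_n}$ satisfy the following conditions.
\begin{enumerate}
\item[(H1)] $\PP(\xi_{n-1}>(1+\delta)a_n)\to0$ for every $\delta>0$.
\item[(H2)] There are $C_0,\delta_0>0$, independent of $n$, such that $V_n''(u)\le C_0V_n''(v)$ whenever $u\le v<b_n$ and both $u$ and $v$ are within $\delta_0$ of $\log a_n$.
\end{enumerate}
Then
\begin{equation}\label{average}
\log\PP(R_n\le a_n)\sim\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log\PP\Bigl(\max_j|Z_j|\le\frac{a_n}{\cos\alpha}\Bigr)\,d\alpha .
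\end{equation}
\end{thm}

Both hard and soft edges are allowed. For example, the hypotheses hold for a weight $e^{-nQ}$, where $Q$ is a fixed smooth, confining, radial subharmonic potential with $\Delta Q>0$ at the outer edge, and $a_n$ tends to the radius of that edge. For truncated unitary matrices we obtain the following, where $\Phi$ is the standard normal distribution function.

\begin{cor}\label{explicit}
For the ensemble \eqref{den} with any $q=q(n)\ge1$, relation \eqref{average} holds whenever $a_n<1$ and $\liminf a_n/r_n\ge1$. In particular, put $t_n=2m(r_n-a_n)/\sqrt q$ and $L_n=-\log\PP(R_n\le a_n)$.
\begin{enumerate}
\item[(i)] If $q\to\infty$ and $t_n\to t\in\RR$, then
\[
L_n\sim-\frac{s_n^{1/4}}\pi\int_0^\infty\sqrt v\,\log\Phi(v-t)\,dv .
\]
\item[(ii)] If $1\ll t_n\ll\sqrt{\min\{n,q\}}$, then $L_n\sim\frac8{105\pi}s_n^{1/4}t_n^{7/2}$.
\item[(iii)] If $q$ is fixed and $2n(1-a_n)\to y\in(0,\infty)$, then
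\[
L_n\sim-\frac{\sqrt n}{2\pi}\int_0^1\int_{-\sqrt y}^{\sqrt y}\log\frac{\Gamma(q,\kappa(y-\beta^2))}{\Gamma(q)}\,d\beta\,d\kappa ,
\]
where $\Gamma(q,\cdot)$ is the upper incomplete gamma function.
\item[(iv)] If $q/n\ll1-a_n\ll1$, then $L_n\sim\frac{2\sqrt2}{3\pi}n^2(1-a_n)^{3/2}$.
\end{enumerate}
\end{cor}

\begin{rmk}
When $\PP(\xi_{n-1}>a_n)\to0$, the right side of \eqref{average} is asymptotic to minus the expected number of points in $\Re z>a_n$. This is the trace evaluated in \cite{MM}. The content of Theorem~\ref{moderate} is that the same formula persists through the whole moderate lower tail.
\end{rmk}

\begin{rmk}
Several ingredients are classical. Bergman--Toeplitz operators with symbols invariant under a hyperbolic group are diagonalized by a Fourier transform \cite{Vas}, and Meixner--Pollaczek polynomials describe the generator of such a group in the monomial basis \cite{KV}. The set $\Omega$ is the phase-space droplet of one-dimensional fermions, familiar from the lowest Landau level \cite{IKS}. We check the variational inequality by monotonicity in two coordinate directions, as is done for quadratic potentials in \cite{Index}. The proof of Theorem~\ref{moderate} adapts Szeg\H o's outer functions \cite{Szego}, together with a foliation by curves in the spirit of \cite{HW}.
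\end{rmk}

We write $x_n\lesssim y_n$ for $x_n=O(y_n)$, $x_n\ll y_n$ for $x_n=o(y_n)$, $x_n\asymp y_n$ for two-sided bounds, and $x_n\sim y_n$ for $x_n/y_n\to1$. Limits are taken as $n\to\infty$ unless another limit is indicated.

Section~2 proves Theorem~\ref{exact} and solves the one-dimensional equilibrium problem. Section~3 proves Theorem~\ref{large}, except for \eqref{nearedge}. Section~4 proves Theorem~\ref{moderate}, Corollary~\ref{explicit} and \eqref{nearedge}. Section~5 proves Remark~\ref{extreme}.

\section{Reduction to a one-dimensional ensemble and preliminary estimates}

\subsection{Proof of Theorem~\ref{exact}}

The map \eqref{zw} can be written as $z(w)=\sin\frac{w+\sigma}2/\cos\frac{w-\sigma}2$. It identifies the cylinder $\CC/2\pi\mathbb Z$, completed by $\pm i\infty$, with the Riemann sphere. Direct computation gives
\begin{equation}\label{identities}
1-|z(w)|^2=\frac{\cos\sigma\cos\theta}{|\cos\frac{w-\sigma}2|^2},\qquad
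z(w)-z(w')=\frac{\cos\sigma\,\sin\frac{w-w'}2}{\cos\frac{w-\sigma}2\cos\frac{w'-\sigma}2}.
\end{equation}
Moreover, $\Re z(w)-a$ has the sign of $\sin(\theta-\sigma)$. This proves the statements made after \eqref{zw}. It also gives
\begin{equation}\label{measure}
(1-|z|^2)^{q-1}d^2z=\frac{\cos^{q+1}\sigma}4\,\frac{\cos^{q-1}\theta}{|\cos\frac{w-\sigma}2|^{2(q+1)}}\,d\theta\,dt .
\end{equation}

Put $\gamma(x)=|\Gamma(\frac{q+1}2+ix)|^2$, which is of order $|x|^qe^{-\pi|x|}$ at infinity. We use two classical integrals:
\begin{equation}\label{classical}
\int_\RR e^{vx}\gamma(x)\,dx=\frac{2\pi\,\Gamma(q+1)}{(2\cos\frac v2)^{q+1}}\quad(|\Re v|<\pi),\qquad
N(x)=\frac{\pi\,\Gamma(q)}{2^{q-1}\gamma(x)} .
\end{equation}
The first is the total mass of the Meixner--Pollaczek weight \cite[\S9.7]{KLS}, continued analytically in $v$. The second is Cauchy's beta integral.

The $j$th derivative of $\cos^{-q-1}\frac{w-\sigma}2$ equals this function times a polynomial of exact degree $j$ in $\tan\frac{w-\sigma}2$, and hence in $z(w)$. Differentiating the first formula in \eqref{classical} therefore gives a degree-preserving linear bijection $p\mapsto\widehat p$ of polynomials such that
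\[
\frac{p(z(w))}{\cos^{q+1}\frac{w-\sigma}2}=\int_\RR\widehat p(x)\,e^{(w-\sigma)x}\gamma(x)\,dx,\qquad|\theta|<\frac\pi2 .
\]
The integral converges because $|\theta-\sigma|<\pi$. For fixed $\theta$, it is a Fourier transform in $t$.

Let $g$ be bounded and measurable, and put
\[
\widetilde g(x)=\frac1{N(x)}\int_{-\pi/2}^{\pi/2}g(\theta)e^{2x\theta}\cos^{q-1}\theta\,d\theta .
\]
By \eqref{measure} and Plancherel's theorem in $t$,
\begin{align*}
\int_\DD p_1\overline{p_2}\;g(\theta(z))(1-|z|^2)^{q-1}d^2z
&=\frac{\pi\cos^{q+1}\sigma}2\int_\RR\widehat p_1\overline{\widehat p_2}\;e^{-2\sigma x}\gamma^2N\,\widetilde g\,dx\\
&=C\int_\RR\widehat p_1\overline{\widehat p_2}\;\widetilde g\,e^{-2\sigma x}\gamma\,dx .
\end{align*}
The last step uses that $\gamma N$ is constant, and $C$ depends only on $q$ and $\sigma$.

Choose the basis $p_0,\dots,p_{n-1}$ of the polynomials of degree less than $n$ for which $\widehat p_j=x^j$. By Andr\'eief's identity, $\EE\prod_jg(\theta(Z_j))$ is the Gram determinant of the left side in this basis, divided by its value at $g=1$. The same identity applies to the right side, so
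\[
\EE\prod_jg(\theta(Z_j))=\EE\prod_j\widetilde g(x_j)=\EE\prod_jg(\Theta_j).
\]
These averages determine the law of a finite point process. The choice $g=\mathbf 1_{\{\theta\le\sigma\}}$ gives \eqref{exactformula}. \qed

\subsection{Outline of the remaining proofs}

For Theorem~\ref{large}, we put $x=qu/2$ in \eqref{exactformula} and obtain a logarithmic gas on the line with potential $cW$. Its energy gives the rate function. The Stieltjes transform of its equilibrium measure then provides a conformal map onto the complement of the planar support. With this map we verify that $\nu$ is the constrained minimizer.

For Theorem~\ref{moderate}, errors of order $o(n^2)$ are far too large. We instead factor the probability into norms of planar orthogonal polynomials and estimate each norm separately.

\subsection{Preliminary estimates for logarithmic gases}

For a closed set $K$ and a potential $V$ on $K$, let
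\[
\cE_K[V]=\min_\mu\Bigl\{\iint\log\frac1{|z-z'|}\,d\mu(z)d\mu(z')+\int V\,d\mu\Bigr\},
\]
where $\mu$ ranges over probability measures on $K$. In all our applications the minimizer is unique. A compactly supported probability measure $\mu$ of finite energy is the minimizer if its effective potential $V-2\int\log|\cdot-z'|\,d\mu(z')$ is constant on its support and no smaller elsewhere on $K$; see \cite[Theorems I.1.3 and I.3.3]{ST}. We use the following form of the standard Laplace principle \cite{BG,PR}.

\begin{lem}\label{laplace}
Let $K$ be a closed convex subset of $\RR$ or of $\CC$ with nonempty interior. Let $V$ be convex and lower semicontinuous on $K$, and finite in the interior. Suppose that $Q_n\to V$ locally uniformly in the interior, that $\liminf Q_n(z_n)\ge V(z)$ whenever $z_n\to z$, and that $Q_n(z)\ge\varepsilon|z|-C$ for fixed $\varepsilon,C>0$. Then
\[
\frac1{n^2}\log\int_{K^n}\prod_{j<k}|z_j-z_k|^2\prod_je^{-nQ_n(z_j)}dz_j\longrightarrow-\cE_K[V].
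\]
Under the normalized integrand, the empirical measure converges weakly in probability to the minimizer.
\end{lem}

\begin{proof}
Write the integrand as $e^{-n^2E_n}\prod_je^{-Q_n(z_j)}$, where
\[
E_n=\frac1{n^2}\sum_{j\ne k}\Bigl(\log\frac1{|z_j-z_k|}+\frac{Q_n(z_j)+Q_n(z_k)}2\Bigr).
\]
The product has integral $e^{O(n)}$. The summand is bounded below and tends to infinity uniformly at infinity, so configurations with bounded $E_n$ have tight empirical measures. Truncating the summand shows that every limit point has energy at most $\liminf E_n$. This proves the upper bound, with a strictly smaller bound outside any neighborhood of the minimizer.

For the lower bound, apply Jensen's inequality to the $n$-fold product of a bounded density with compact support in the interior. Such densities approximate the minimizer in energy: contract it toward an interior point, using the convexity of $V$, and then mollify.
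\end{proof}

Besides $W$, we need the potentials
\[
W_0(u)=H(u)+\sigma u,\qquad W_*(u)=2H(u)-\log\cos\sigma .
\]
Each of the three has a Lipschitz, strictly increasing derivative that changes sign.

\begin{lem}\label{oned}
The system \eqref{ends} has a unique solution, which is $C^1$ in $\sigma$. The minimizer for $\cE_\RR[cW]$ is $\mu=\frac c{2\pi}T(u)\,du$, and
\begin{equation}\label{Tbounds}
\inf_{[A,B]}W''\le\frac{T(u)}{\sqrt{(u-A)(B-u)}}\le2 .
\end{equation}
The function $G(u)=\frac1\pi\int_A^B\frac{T(v)}{u-v}\,dv$ extends continuously to each side of $[A,B]$, with
\begin{equation}\label{boundary}
G(u\pm i0)=W'(u)\mp iT(u),
\end{equation}
and $W'<G$ on $(-\infty,A)$. The same statements hold with $W_0$ or $W_*$ in place of $W$.
\end{lem}

\begin{proof}
Write $u=u_0+L\cos\varphi$ on $[A,B]$, and let $\langle\cdot\rangle$ denote the average over $\varphi\in(0,\pi)$. The equations become $\langle W'\rangle=0$ and $L\langle W'\cos\varphi\rangle=2/c$. For each $L$, the first has exactly one solution $u_0$, which is continuous in $L$. If $u_*$ is the zero of $W'$, the left side of the second then equals $\langle(u-u_*)W'(u)\rangle$. This tends to $0$ as $L\to0$ and to $\infty$ as $L\to\infty$. Hence a solution exists.

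Given any solution, expand $W'=\sum_{j\ge1}w_j\cos j\varphi$. The series converges absolutely because $W'$ is Lipschitz. Integration by parts gives $w_j=\frac2{\pi j}\int_A^BW''(v)\sin j\varphi'\,dv$, where $v=u_0+L\cos\varphi'$. The logarithm in \eqref{T} equals
\[
\log\Bigl|\frac{\sin\frac{\varphi+\varphi'}2}{\sin\frac{\varphi-\varphi'}2}\Bigr|=2\sum_{j\ge1}\frac{\sin j\varphi\,\sin j\varphi'}j ,
\]
so $T=\sum_jw_j\sin j\varphi$. This kernel is positive, and its integral in $v$ is $\pi L\sin\varphi$. Since $W''\le2$, we get \eqref{Tbounds}.

For $u=u_0+\frac L2(\zeta+\zeta^{-1})$ with $|\zeta|>1$, the function $\sum_jw_j\zeta^{-j}$ vanishes at infinity and has the boundary values in \eqref{boundary}. By Cauchy's formula it equals $G$. At infinity $G(u)\sim w_1L/(2u)=2/(cu)$, so $\mu$ has mass one.

The effective potential of $\mu$ has derivative $c(W'-\Re G)$. This vanishes on $[A,B]$ and is strictly increasing on each complementary half-line. Thus $\mu$ is the minimizer, and $W'<G$ to the left of $A$. Since the support of $\mu$ is $[A,B]$, the solution of \eqref{ends} is unique.

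Finally, $W''$ is bounded and has at most one jump. The two equations are therefore $C^1$ in $(u_0,L,\sigma)$. Their Jacobian determinant in $(u_0,L)$ is $L(\langle W''\rangle^2-\langle W''\cos\varphi\rangle^2)>0$, and the implicit function theorem applies.
\end{proof}

\section{The regime $q\asymp n$}

Throughout this section $q/n\to c\in(0,\infty)$ and $a\in(-1,r)$. Put
\[
K=\{z\in\overline\DD:\Re z\le a\},\qquad V(z)=-c\log(1-|z|^2).
\]

\subsection{Proof of Theorem~\ref{large}(i)}

By \eqref{classical}, formula \eqref{exactformula} is the ratio of the partition functions on $\RR^n$ with weights
\[
e^{-q\sigma u}\,\frac{N_\sigma(qu/2)}{N(qu/2)^2}\qquad\text{and}\qquad\frac{e^{-q\sigma u}}{N(qu/2)} .
\]
Laplace's method gives $q^{-1}\log N(qu/2)\to H(u)$ and
\[
\frac1q\log N_\sigma(qu/2)\to\max_{\theta\le\sigma}(u\theta+\log\cos\theta)=
\begin{cases}H(u),&u\le\tan\sigma,\\ \sigma u+\log\cos\sigma,&u\ge\tan\sigma.\end{cases}
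\]
The functions on the left are convex, so the convergence is locally uniform. The two potentials therefore converge to $cW$ and $cW_0$. The second is convex for every $n$, and so grows at least linearly, uniformly in large $n$. The first is at least as large as the second.

We apply Lemma~\ref{laplace} once on the line and once directly to \eqref{den}. This gives
\begin{equation}\label{tworates}
-\lim\frac1{n^2}\log\PP(R_n\le a)=\cE_\RR[cW]-\cE_\RR[cW_0]=\cE_K[V]-\cE_{\overline\DD}[V].
\end{equation}
The minimizer on $\overline\DD$ has support $\{|z|\le r\}$ by \cite{PR}. This disk is not contained in $K$, so \eqref{tworates} is positive.

The effective potential of $\mu$ is constant on $[A,B]$. Integrate it against $\mu$ and against the arcsine law of $[A,B]$, whose logarithmic potential is constant there. Comparing the two results yields
\[
\cE_\RR[cW]=\frac c2\langle W\rangle+\frac c2\int W\,d\mu-\log\frac{B-A}4 .
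\]
By \cite[\S9.7]{KLS} and \eqref{classical}, the monic orthogonal polynomial of degree $k$ for the weight $e^{-q\sigma u}/N(qu/2)$ has squared norm
\[
\frac{k!\,\Gamma(k+q+1)}{\Gamma(q)\,q^{2k+1}\cos^{2k+q+1}\sigma}.
\]
The partition function is $n!$ times the product of these norms over $k<n$. Stirling's formula then gives
\begin{equation}\label{E0}
\cE_\RR[cW_0]=C_c+(1+c)\log\cos\sigma .
\end{equation}
Substitution into \eqref{tworates} proves (i). \qed

\medskip
We can now locate the phases. If $B\le\tan\sigma$, then $(A,B)$ also solves \eqref{ends} for $W_0$. The two energies on the line would then agree, contradicting the positivity of \eqref{tworates}. Hence $B>\tan\sigma$.

For the even potential $W_*$ we have $A=-B$, and the second equation in \eqref{ends} reads $c(\sqrt{1+B^2}-1)=1$. Its solution is $B_c=\sqrt{1+2c}/c$. Since $W=W_*$ on $[\tan\sigma,\infty)$, uniqueness shows that
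\begin{equation}\label{phases}
A\ge\tan\sigma\iff\tan\sigma\le-B_c\iff a\le a_c .
\end{equation}

\subsection{The conditioned equilibrium measure}

Let $\Sigma=\omega(\Omega)$. This compact subset of the strip consists of the closure of
\[
\Sigma^\circ=\{\theta+it:\arctan A<\theta<\sigma,\ |t|<T(\tan\theta)\}
\]
and a segment of the line $\theta=\sigma$. The set $\Sigma^\circ$ is empty when $a\le a_c$. We identify $\nu$ with its pullback to the strip, and define
\[
\Psi(u)=\sigma+2\arctan u-G(u)\pmod{2\pi}.
\]

\begin{lem}\label{conformal}
The function $\Psi$ maps $(\CC\cup\{\infty\})\setminus[A,B]$ conformally onto the complement of $\Sigma$ in the completed cylinder. Let $u(w)$ be its inverse. For $w\notin\Sigma$ in the strip $|\theta|<\pi/2$, the number $\Im u(w)$ has the sign of $t$, and
\begin{equation}\label{cauchy}
\int\cot\frac{w-w'}2\,d\nu(w')=c\,u(w)-(1+c)\tan\frac{w-\sigma}2 .
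\end{equation}
\end{lem}

\begin{proof}
The function
\[
e^{i(\Psi(u)-\sigma)}=\frac{1+iu}{1-iu}\,e^{-iG(u)}
\]
is single-valued and meromorphic off $[A,B]$, including at infinity. Its only pole is a simple one at $-i$. By \eqref{boundary},
\begin{equation}\label{Psib}
\Psi(u\pm i0)=\min\{\arctan u,\sigma\}\pm iT(u)=\omega(u,\pm T(u)).
\end{equation}
As $u$ goes counterclockwise around the cut, this curve traces $\Sigma\setminus\Sigma^\circ$. It winds once around the points of $\Sigma^\circ$ and not at all around the points outside $\Sigma$. By the argument principle, the former have no preimage and the latter have exactly one.

The curve is nowhere dense and $\Psi$ is an open map, so $\Psi$ is injective. An injective open map cannot take one of its boundary values at an interior point. Hence the image is exactly the complement of $\Sigma$. In the upper half-plane $\Im\arctan u>0$ and $\Im G<0$. Together with conjugation symmetry, this gives the statement about signs.

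Fix $w\notin\Sigma$, and let $P$ be a primitive of $w'\mapsto\cot\frac{w-w'}2$ in a simply connected neighborhood of $\Sigma$. Integrating first in $t$ and using \eqref{Psib}, we find
\begin{align*}
\int_\Omega\cot\frac{w-\omega}2\,du\,dt
&=\frac1i\int_A^B\bigl[P(\Psi(u+i0))-P(\Psi(u-i0))\bigr]du\\
&=-\frac1i\oint P(\Psi(u))\,du=\frac1i\oint u\cot\frac{w-\Psi(u)}2\,\Psi'(u)\,du .
\end{align*}
Here the contour runs counterclockwise, close to the cut. The last expression is $-2\pi$ times the sum of the residues outside the contour.

The residue at $u(w)$ is $-2u(w)$. The residues at $\pm i$ are $\pm i$ and cancel. At infinity, $\Psi(u)=\sigma+\pi-2(1+c^{-1})u^{-1}+O(u^{-2})$, so the residue there is $2(1+c^{-1})\tan\frac{w-\sigma}2$. Multiplying by $c/(4\pi)$ gives \eqref{cauchy}.
\end{proof}

\begin{lem}\label{minimizer}
The measure $\nu$ is the minimizer for $\cE_K[V]$.
\end{lem}

\begin{proof}
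The mass of $\nu$ is $\frac c{2\pi}\int T=1$. In the strip, $\nu$ has density $\frac c{4\pi}\sec^2\theta$ on $\Sigma^\circ$. On the line $\theta=\sigma$ it has the bounded linear density
\begin{equation}\label{wall}
\frac c{4\pi}\,\bigl|\{u\in[A,B]:u\ge\tan\sigma,\ T(u)\ge|t|\}\bigr| .
\end{equation}
Its effective potential $U$ is therefore continuous in the strip and $C^1$ for $\theta<\sigma$. By \eqref{identities}, up to an additive constant,
\[
U(w)=-2\int\log\Bigl|\sin\frac{w-w'}2\Bigr|\,d\nu(w')+2(1+c)\log\Bigl|\cos\frac{w-\sigma}2\Bigr|-c\log\cos\theta .
\]
Differentiating and using \eqref{cauchy}, we obtain
\begin{equation}\label{gradient}
\partial_\theta U-i\,\partial_tU=c\,\bigl(\tan\theta-u(w)\bigr),\qquad w\notin\Sigma .
\end{equation}

We first show that $U$ is constant on $\Sigma$. On $\Sigma^\circ$ we have $\Delta U=-c\sec^2\theta+c\sec^2\theta=0$, so $\partial_\theta U-i\partial_tU$ is holomorphic there. Let $w$ approach, from outside, a boundary point of $\Sigma^\circ$ with $\theta<\sigma$. Then $u(w)\to\tan\theta$ by \eqref{Psib}, so the gradient of $U$ vanishes at that point. Extend $\partial_\theta U-i\partial_tU$ from $\Sigma^\circ$ by zero to the strip $-\pi/2<\theta<\sigma$. The extension is continuous, and holomorphic off its zero set. By Rad\'o's theorem it is holomorphic, and hence identically zero. Thus $U$ is constant on $\Sigma^\circ$.

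Next, $\partial_tU=c\,\Im u(w)$ tends to zero uniformly as $w$ approaches $\Sigma$ from outside. Integrating in $t$ and letting $\theta\uparrow\sigma$ shows that $U$ is constant on the segment $\Sigma\cap\{\theta=\sigma\}$. By continuity, $U$ is constant on all of $\Sigma$.

It remains to check the inequality off $\Sigma$. By \eqref{gradient} and Lemma~\ref{conformal}, $U$ is nondecreasing in $|t|$ for each $\theta\le\sigma$. So it suffices to consider real points $\theta$ to the left of $\Sigma$. These have the form $\theta=\Psi(u)$ with $u<A$, and Lemma~\ref{oned} gives
\[
\theta-\arctan u=\sigma+\arctan u-G(u)\le W'(u)-G(u)<0 .
\]
Hence $\partial_\theta U=c(\tan\theta-u)<0$ at these points, and $U$ exceeds its value on $\Sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{large}(ii), (iii) and the first part of (iv)}

The conditioned ensemble is \eqref{den} restricted to $K^n$. Part (ii) thus follows from Lemmas~\ref{laplace} and~\ref{minimizer}.

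Let $a>a_c$. Then $A<\tan\sigma<B$ by \eqref{phases}. The stated density follows from
\[
\frac{d^2z}{(1-|z|^2)^2}=\frac14\sec^2\theta\,d\theta\,dt .
\]
The function $W''$ is the sum of $\cos^2\sigma\,\mathbf 1_{\{v>\tan\sigma\}}$ and a Lipschitz function. Near $\tan\sigma$, formula \eqref{T} therefore gives
\[
T'(u)=\frac{\cos^2\sigma}\pi\log\frac1{|u-\tan\sigma|}+O(1).
\]
It follows that $\max_{u\ge\tan\sigma}T(u)>T(\tan\sigma)$. By \eqref{wall}, the segment extends beyond the two-dimensional region.

Now let $a\le a_c$. By \eqref{phases}, $\nu$ is carried by the chord, so $\cE_K[V]$ is the minimal energy on the chord. Writing $z=a+iy\cos\sigma$, we get
\[
\cE_K[V]=-(1+2c)\log\cos\sigma+\cE_{[-1,1]}[-c\log(1-y^2)].
\]
The monic orthogonal polynomials for $(1-y^2)^q$ on $[-1,1]$, and the monomials for $(1-|z|^2)^{q-1}$ on $\DD$, have squared norms
\[
\frac{2^{2k+2q+1}k!\,\Gamma(k+q+1)^2\,\Gamma(k+2q+1)}{\Gamma(2k+2q+1)\,\Gamma(2k+2q+2)}
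\qquad\text{and}\qquad\frac{\pi\,k!\,\Gamma(q)}{\Gamma(k+q+1)} .
\]
Lemma~\ref{laplace} and Stirling's formula give
\begin{align*}
\cE_{[-1,1]}[-c\log(1-y^2)]&=(1+2c+2c^2)\log2+c^2\log c\\
&\quad+(1+c)^2\log(1+c)-\tfrac12(1+2c)^2\log(1+2c),\\
\cE_{\overline\DD}[V]&=\tfrac12(1+c)^2\log(1+c)-\bigl(c+\tfrac12c^2\bigr)\log c-\tfrac c2 .
\end{align*}
Inserting these into \eqref{tworates} gives $I_c=I_c^*$, which completes (iii).

By \eqref{E0}, the difference $\cE_\RR[cW_*]-\cE_\RR[cW_0]$ is a constant minus $(1+2c)\log\cos\sigma$. It equals $I_c^*(a)$ for $a\le a_c$, and therefore for all $a$. Let $\mu_*$ be the minimizer for $cW_*$. Testing each variational problem with the minimizer of the other gives
\[
c\int(W_*-W)\,d\mu_*\le I_c^*(a)-I_c(a)\le c\int(W_*-W)\,d\mu .
\]
On bounded sets, $W_*-W\asymp(\tan\sigma-u)_+^2$. As $a\downarrow a_c$ we have $\tan\sigma+B_c\asymp a-a_c$. We also have $\tan\sigma-A\lesssim a-a_c$, because $A$ is $C^1$ in $\sigma$ and equals $\tan\sigma$ at $a_c$. By \eqref{Tbounds}, the left side is $\gtrsim(a-a_c)^{7/2}$ and the right side is $\lesssim(a-a_c)^{7/2}$. \qed

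\section{The regime of moderate deviations}

We now work with the general ensemble \eqref{gas}. After a dilation we may assume that $a_n=1$. Let $h_k$ be the squared norm of $z^k$ for the weight in \eqref{gas}. Let $\widetilde h_k$ be the least squared norm of a monic polynomial of degree $k$ when the weight is restricted to $\Re z\le1$. Andr\'eief's identity gives
\[
-\log\PP(R_n\le1)=\sum_{k<n}e_k,\qquad e_k=\log(h_k/\widetilde h_k).
\]
Put $f_k(y)=-\log\PP(\log\xi_k\le y)$. Define $F_k(\alpha)=f_k(-\log\cos\alpha)$ for $|\alpha|<\pi/2$, and $F_k(\alpha)=0$ for $\pi/2\le|\alpha|\le\pi$. Thus
\begin{equation}\label{ray}
\PP(\xi_k\cos\alpha\le1)=e^{-F_k(\alpha)} .
\end{equation}
Theorem~\ref{moderate} asserts that
\[
\sum_{k<n}e_k\sim\sum_{k<n}S_k,\qquad S_k=\frac1{2\pi}\int_{-\pi}^\pi F_k(\alpha)\,d\alpha .
\]
The $\xi_k$ increase with $k$ in likelihood ratio, so $f_k$ is nondecreasing in $k$.

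\subsection{Estimates for a single norm}

Fix $\varepsilon>0$ and a sequence $k=k(n)<n$ with $f_k(0)\ge\varepsilon$. Write $Y=\log\xi_k$, $f=f_k$, $F=F_k$ and $M=f(0)$. The density $g$ of $Y$ is log-concave. Hence its distribution and survival functions are log-concave, and $f$ is convex. Define $D>0$ by
\[
\PP(Y>D)=\tfrac12\PP(Y>0).
\]
This probability is at least $(1-e^{-\varepsilon})/2$, so (H1) implies $D\to0$. Constants in the next lemma depend only on $\varepsilon$ and $C_0$.

\begin{lem}\label{tails}
For large $n$,
\begin{equation}\label{slope}
\frac M{2D}\le-f'(0)\le\min\Bigl\{\frac{CM}D,\,2k+2\Bigr\}.
\end{equation}
Moreover,
\begin{align}
f(-y)&\ge M+My/(2D)&&(y\ge0),\label{left}\\
f(y)&\le2^{1-y/D}&&(y\ge D),\label{right1}\\
\PP(Y>y)&\le e^{-My/(CD)}&&(y\ge8D).\label{right2}
\end{align}
\end{lem}

\begin{proof}
The definition of $D$ gives $f(D)\le M/2$. Convexity then yields the first inequality in \eqref{slope}, and also \eqref{left}. Log-concavity of the survival function gives $\PP(Y>y)\le2^{-y/D}$ for $y\ge D$, which implies \eqref{right1}.

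Let $\ell=g'/g=2k+2-V_n'$. This function is nonincreasing and at most $2k+2$. Consequently $-f'(0)=g(0)/\PP(Y\le0)\le2k+2$. Comparing $g$ with its translates gives
\[
1\ge\PP(Y\le D/4)\ge e^{\ell(D/4)D/4}e^{-M},\qquad
\frac12\le\frac{\PP(Y>D)}{\PP(Y>D/2)}\le e^{\ell(D/2)D/2}.
\]
Thus $\ell(D/4)\le4M/D$ and $\ell(D/2)\ge-2/D$. By (H2),
\[
\ell(-D)-\ell(D/4)\le5C_0\bigl(\ell(D/4)-\ell(D/2)\bigr).
\]
On $[-D,0]$ we have $g(y)\ge g(0)e^{\ell(-D)_+y}$. Integration gives
\begin{equation}\label{slope2}
-f'(0)\le\ell(-D)_++\frac1D\lesssim\ell(D/4)_++\frac1D\lesssim\frac MD .
\end{equation}
This completes \eqref{slope}.

If $M$ is at most a given constant, \eqref{right2} follows from $\PP(Y>y)\le2^{-y/D}$. It is trivial if $b_n\le4D$. Otherwise, for $M$ large, the lower bound in \eqref{slope} and \eqref{slope2} give $\ell(D/4)\gtrsim M/D$. Also $\ell(3D)\le0$, since otherwise $[D,3D]$ would carry at least twice the mass of $[0,D]$. By (H2),
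\[
\ell(3D)-\ell(4D)\gtrsim\ell(D/4)-\ell(3D)\gtrsim M/D .
\]
Hence $-\ell\gtrsim M/D$ beyond $4D$, which proves \eqref{right2}.
\end{proof}

Introduce the variable $\beta=2D^{-1/2}\tan(\alpha/2)$ and the profile $\phi_n(\beta)=F(\alpha)/M$. Then $0\le\phi_n\le1$ and $\phi_n(0)=1$. By \eqref{slope} and convexity, the $\phi_n$ are uniformly Lipschitz on compact sets. Since $-\log\cos\alpha\ge D\beta^2/4$ for $|\alpha|<\pi/2$, the bound \eqref{right1} gives $\phi_n(\beta)\lesssim2^{-\beta^2/4}$.

Every subsequence therefore has a further subsequence along which $(1+\beta^2)(\phi_n-\phi)\to0$ uniformly, for some continuous $\phi\ge0$ with $\phi(0)=1$. Along it,
\begin{equation}\label{Sk}
S_k\sim\frac{M\sqrt D}{2\pi}\int_\RR\phi(\beta)\,d\beta\asymp M\sqrt D .
\end{equation}
We work along such a subsequence.

\begin{lem}\label{outer}
Fix $\eta>0$. For large $n$ there are zero-free functions $\Lambda_\pm$, analytic on $|z|\ge e^{-\sqrt D/2}$ including infinity and bounded there by $e^{C_\eta M}$, such that
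\begin{equation}\label{atinfinity}
\log|\Lambda_\pm(\infty)|^2=(1+O(\eta)+o(1))\,S_k .
\end{equation}
Moreover, for all $|y|\le D^{3/4}$ and all $\alpha$,
\begin{equation}\label{band}
\log|\Lambda_-(e^{y+i\alpha})|^2-MD\le F(\alpha)\le\log|\Lambda_+(e^{y+i\alpha})|^2+MD .
\end{equation}
\end{lem}

\begin{proof}
The function $(1+\beta^2)\phi(\beta)$ is continuous on $\RR\cup\{\infty\}$. Approximate it within $\eta$ by a real trigonometric polynomial in $(1-i\beta)/(1+i\beta)$, divide by $1+\beta^2$, and take partial fractions. This produces a polynomial $Q(\zeta)$ in $1/(1+\zeta)$, without constant term, such that
\[
|\Re Q(i\beta)-\phi(\beta)|\le\frac\eta{1+\beta^2}.
\]
Put $Q_\pm=Q\pm3\eta/(1+\zeta)$. For large $n$,
\begin{equation}\label{slack}
\Re Q_-(i\beta)+\frac\eta{1+\beta^2}\le\phi_n(\beta)\le\Re Q_+(i\beta)-\frac\eta{1+\beta^2}.
\end{equation}
Define
\[
\zeta(z)=\frac2{\sqrt D}\,\frac{z-1}{z+1},\qquad\Lambda_\pm(z)=\exp\Bigl(\frac M2Q_\pm(\zeta(z))\Bigr).
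\]
Then $\zeta(e^{i\alpha})=i\beta$ and $\zeta(\infty)=2/\sqrt D$. By Poisson's formula, $x\Re Q_\pm(x)\to\frac1\pi\int\Re Q_\pm(i\beta)\,d\beta$ as $x\to+\infty$. Together with \eqref{Sk}, this gives \eqref{atinfinity}.

Next,
\[
\frac1{1+\zeta(z)}=\frac{\sqrt D}{2+\sqrt D}\,\frac{z+1}{z-z_0},\qquad z_0=\frac{2-\sqrt D}{2+\sqrt D}.
\]
This function is analytic and uniformly bounded for $|z|\ge e^{-\sqrt D/2}$. For $|y|\le D^{3/4}$ and $|\alpha|\le\pi$, its derivative at $e^{y+i\alpha}$ is $O(\sqrt D/(D+\alpha^2))$. Therefore
\[
|Q_\pm(\zeta(e^{y+i\alpha}))-Q_\pm(i\beta)|\lesssim_\eta\frac{D^{5/4}}{D+\alpha^2}\lesssim\frac{D^{1/4}}{1+\beta^2}+D^{5/4}.
\]
The first term is absorbed by the margin in \eqref{slack}, and the second is $o(D)$. This proves \eqref{band}.
\end{proof}

\begin{lem}\label{single}
If $f_k(0)\ge\varepsilon$ along a sequence $k=k(n)<n$, then $e_k\sim S_k$.
\end{lem}

\begin{proof}
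It suffices to argue along the subsequence above. Let $Z=e^{Y+i\alpha}$, where $\alpha$ is uniform and independent of $Y$. Then
\begin{equation}\label{extremal}
e^{-e_k}=\min_p\ \EE\bigl[\,|Z^{-k}p(Z)|^2;\ \Re Z\le1\bigr],
\end{equation}
where $p$ ranges over monic polynomials of degree $k$.

\emph{Lower bound for $e_k$.} Write $\Lambda_-=\sum_{j\ge0}\lambda_jz^{-j}$, so that $|\lambda_j|\le e^{C_\eta M-j\sqrt D/2}$. Let $\Lambda$ be the partial sum over $j\le J=\lfloor MD^{-2/3}\rfloor$. By \eqref{slope}, $J\le k$ for large $n$. Hence $p=z^k\Lambda/\Lambda_-(\infty)$ is admissible in \eqref{extremal}. For $|z|\ge e^{-D^{3/4}}$,
\[
|\Lambda-\Lambda_-|\lesssim D^{-1/2}\exp\bigl(C_\eta M-\tfrac14MD^{-1/6}\bigr)=o(D).
\]
By \eqref{band} and \eqref{ray},
\[
\EE\bigl[\,|\Lambda(Z)|^2;\ \Re Z\le1,\ |Y|\le D^{3/4}\bigr]\le e^{MD}(1+D)^2 .
\]

For $|z|\ge1$ we have $|\Lambda|\le2e^{C_\eta M}$. For $|z|\le1$, the maximum principle applied to $z^J\Lambda$ gives $|\Lambda|\le2e^{C_\eta M}|z|^{-J}$. Since $J\ll M/D$, the bounds \eqref{left} and \eqref{right2} show that the event $|Y|>D^{3/4}$ contributes at most
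\[
C\exp\bigl(2C_\eta M-MD^{-1/4}/C\bigr)=o(D).
\]
Thus $e_k\ge\log|\Lambda_-(\infty)|^2-O(MD)$.

\emph{Upper bound for $e_k$.} For $v\in(0,1)$ define $y_v(\alpha)$ by
\[
f(y_v(\alpha))=F(\alpha)-\log v .
\]
This is the $v$-quantile of $Y$ given $\alpha$ and the event $\Re Z\le1$. Put $z_v(\alpha)=e^{y_v(\alpha)+i\alpha}$. The expectation in \eqref{extremal} equals $\int_0^1E(v)\,dv$, where
\[
E(v)=\frac1{2\pi}\int_{-\pi}^\pi|z_v^{-k}p(z_v)|^2e^{-F(\alpha)}\,d\alpha .
\]

Let $D\le v\le1-D$. Then $D\le f(y_v)\le M+\log(1/D)$. By \eqref{left} and \eqref{right1}, $|y_v|\lesssim D\log(1/D)$, so \eqref{band} applies on the closed curve $z_v$.

We next bound the slope of this curve. For $|\alpha|<\pi/2$ put $y=-\log\cos\alpha$, so that $y\ge y_v$. Almost everywhere,
\[
y_v'(\alpha)=\frac{f'(y)}{f'(y_v)}\tan\alpha ,
\]
while $y_v$ is constant for $|\alpha|\ge\pi/2$. The ratio is at most one by convexity. Convexity and \eqref{right1} also give
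\[
|f'(y_v)|\ge f(y_v)-f(y_v+1)\ge\frac D2,\qquad|f'(y)|\le\frac{f(y-D)}D\le\frac4D\,2^{-y/D}\quad(y\ge2D).
\]
Thus the curve is Lipschitz. Since $|\tan\alpha|=\sqrt{e^{2y}-1}$,
\[
\int_{-\pi}^\pi y_v'(\alpha)^2d\alpha\lesssim\int_0^{D^{3/4}}\sqrt y\,dy+D^{-4}\int_{D^{3/4}}^\infty4^{-y/D}e^y\,dy=o(D).
\]

The function $z^{-k}p(z)/\Lambda_+(z)$ is analytic on and outside the curve, including at infinity. Cauchy's formula gives
\[
\frac1{\Lambda_+(\infty)}=\frac1{2\pi}\int_{-\pi}^\pi\frac{z_v^{-k}p(z_v)}{\Lambda_+(z_v)}\,\bigl(1-iy_v'(\alpha)\bigr)\,d\alpha .
\]
By the Cauchy--Schwarz inequality and \eqref{band},
\[
|\Lambda_+(\infty)|^{-2}\le E(v)\,e^{MD}(1+D).
\]
Integrating over $v\in[D,1-D]$ and minimizing over $p$, we get $e_k\le\log|\Lambda_+(\infty)|^2+O(MD)$.

By \eqref{Sk}, $MD=o(S_k)$. The two bounds and \eqref{atinfinity} give $e_k/S_k=1+O(\eta)+o(1)$, and $\eta$ is arbitrary.
\end{proof}

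\subsection{Proof of Theorem~\ref{moderate}}

Fix $\varepsilon>0$, and let $k_1$ be the number of indices $k<n$ with $f_k(0)<\varepsilon$. Lemma~\ref{single} holds for every sequence of indices, so $e_k/S_k\to1$ uniformly in $k_1\le k<n$.

For the remaining indices, $\sum_{k<k_1}e_k=-\log\det(I-\mathsf M)$, where $\mathsf M$ is the Gram matrix of the first $k_1$ normalized monomials over $\Re z>1$. This half-plane lies in $\{|z|>1\}$, where the monomials are orthogonal. Hence $0\le\mathsf M\le1-e^{-\varepsilon}$. By \eqref{ray},
\[
\operatorname{Tr}\mathsf M=\sum_{k<k_1}\frac1{2\pi}\int_{-\pi}^\pi\bigl(1-e^{-F_k(\alpha)}\bigr)\,d\alpha .
\]
For $0\le x\le1-e^{-\varepsilon}$ we have $x\le-\log(1-x)\le e^\varepsilon x$. Both $\sum_{k<k_1}e_k$ and $\sum_{k<k_1}S_k$ therefore lie between $\operatorname{Tr}\mathsf M$ and $e^\varepsilon\operatorname{Tr}\mathsf M$. Adding the two ranges and letting $\varepsilon\to0$ proves \eqref{average}. \qed

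\subsection{Proof of Corollary~\ref{explicit} and of \eqref{nearedge}}

For \eqref{den} we have $b_n=0$ and $V_n(u)=-(q-1)\log(1-e^{2u})$. The function $V_n''$ is nondecreasing, so (H2) holds with $C_0=1$. The variable $\xi_k^2$ has the $\operatorname{Beta}(k+1,q)$ law. In particular $\xi_{n-1}^2/r_n^2$ has mean one and variance at most $1/n$, which gives (H1). Hence
\begin{equation}\label{sum}
L_n\sim\sum_{k<n}\frac1{2\pi}\int F_k(\alpha)\,d\alpha,\qquad
F_k(\alpha)=-\log\PP\bigl(\operatorname{Bin}(k+q,p_\alpha)\le q-1\bigr),
\end{equation}
where $p_\alpha=(1-a_n^2/\cos^2\alpha)_+$ and $|\alpha|<\pi/2$. Note that $F_k(\alpha)\le F_{n-1}(0)$.

For (iii), put $k=\kappa n$ and $\alpha=\beta/\sqrt n$. The binomial law tends to the Poisson law with mean $\kappa(y-\beta^2)_+$, and bounded convergence gives the result.

For (iv), put $k=\kappa n$ and $\alpha=\beta\sqrt{2(1-a_n)}$. If $\kappa>0$ and $|\beta|<1$, then $p_\alpha\to0$ and $kp_\alpha\gg q$. Hence $F_k(\alpha)\sim kp_\alpha\sim2n(1-a_n)\kappa(1-\beta^2)$, and bounded convergence applies again.

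For (i) and (ii), let $\tau=1$ and $\tau=t_n$, respectively. Put
\[
k=n-\kappa\tau\sqrt{s_n},\qquad\alpha=\beta\sqrt\tau\,s_n^{-1/4}.
\]
We have $a_n/r_n=1-t_n/(2\sqrt{s_n})$. For bounded $\kappa$ and $\beta$, the binomial variable in \eqref{sum} has variance $(1+o(1))nq/m$, and its mean exceeds $q-1$ by
\[
\sqrt{nq/m}\,\bigl(t_n-\tau(\kappa+\beta^2)+o(\tau)\bigr).
\]
In case (i), the central limit theorem gives $F_k(\alpha)\to-\log\Phi(\kappa+\beta^2-t)$. In case (ii) we have $t_n\ll\sqrt{nq/m}$, and binomial moderate deviations give $F_k(\alpha)/t_n^2\to\frac12(1-\kappa-\beta^2)_+^2$.

To justify integration, put $\delta=\tau/\sqrt{s_n}$. The variable $\log\xi_{n-1}$ is log-concave and lies within $O(\delta)$ of $\log a_n$ in probability. Thus $\PP(\xi_{n-1}>a_ne^y)\le Ce^{-y/(C\delta)}$ for $y\ge0$. Choose $k_*=n-O(\tau\sqrt{s_n})$ with $\PP(\xi_{k_*}\le a_ne^{-\delta})\ge\frac12$. The law of $\xi_{k_*-j}$ is that of $\xi_{k_*}$ tilted by $\xi^{-2j}$, so
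\[
\PP(\xi_{k_*-j}>a_ne^y)\le2e^{-2j\delta}\,\PP(\xi_{n-1}>a_ne^y),\qquad y\ge0 .
\]
These bounds and $F_{n-1}(0)\lesssim\tau^2$ give $F_k(\alpha)/\tau^2\le Ce^{-(\kappa+\beta^2)/C}$. Parts (i) and (ii) now follow by dominated convergence, using
\[
\int_0^\infty\!\!\int_\RR h(\kappa+\beta^2)\,d\beta\,d\kappa=2\int_0^\infty\!\sqrt v\,h(v)\,dv,\qquad\int_0^1\sqrt v\,(1-v)^2dv=\frac{16}{105}.
\]

Finally, let $q/n\to c\in(0,\infty)$ and take any sequence $a^{(j)}\uparrow r$. By Theorem~\ref{large}(i), we can choose $n_j\to\infty$ so fast that $-n_j^{-2}\log\PP(R_{n_j}\le a^{(j)})\sim I_c(a^{(j)})$ and
\[
t_{n_j}\sim\frac{2(1+c)}{\sqrt c}\,\sqrt{n_j}\,(r-a^{(j)})\to\infty .
\]
Part (ii) of the corollary applies along this sequence. Since $s_n\sim n(1+c)/c$, it gives \eqref{nearedge}. This completes the proof of Theorem~\ref{large}. \qed

\section{The regimes $q\ll n$ and $q\gg n$}

\subsection{Proof of Remark~\ref{extreme}}

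Suppose that $q\ll n$. Lemma~\ref{laplace} applies with $V=0$, both on $\overline\DD$ and on $K=\{z\in\overline\DD:\Re z\le\cos\psi\}$. Hence $n^{-2}\log\PP(R_n\le\cos\psi)$ tends to the logarithm of the capacity of $K$.

Take $\sigma=\pi/2-\psi$ in \eqref{zw}. The exterior of $K$ is the image of the strip $\sigma<\theta<3\pi/2$, of width $\pi+\psi$. The point at infinity corresponds to $w_0=\sigma+\pi$, near which $z(w)\sim-2\sin\psi/(w-w_0)$. The conformal radius of this strip at $w_0$ is
\[
\frac{2(\pi+\psi)}\pi\,\sin\frac{\pi\psi}{\pi+\psi}.
\]
The capacity of $K$ is $2\sin\psi$ divided by this radius, as claimed.

Suppose that $q\gg n$. The points $Z_j/r_n$ form a gas with potential
\[
Q_n(z)=-\frac{q-1}n\log(1-r_n^2|z|^2)\ge\frac{q-1}m|z|^2,
\]
understood as $+\infty$ for $|z|\ge1/r_n$. It converges locally uniformly to $|z|^2$. By Lemma~\ref{laplace},
\[
-\frac1{n^2}\log\PP(R_n\le yr_n)\longrightarrow\cE_{\{\Re z\le y\}}[\,|z|^2]-\cE_\CC[\,|z|^2].
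\]
The right side is the lower-tail rate for the complex Ginibre ensemble. \qed

\end{document}
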